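# How Many Agents Does Population-Based Training Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Population Based Training (PBT) tunes hyperparameters in a single run, by training $B$ agents in parallel and letting them copy one another's weights. Existing regret guarantees, beginning with Population-Based Bandits (PB2), treat rewards as independent of the weights, so copying plays no part in them. We analyze final performance when a checkpoint may depend on its entire history, provided that the total effect of this history on any constant continuation is bounded. For every fixed $B\ge2$ below the number of configurations, we show that the optimal regret guaranteed with probability $1-1/T$ is $\tilde\Theta(T^{2/(2B+1)})$. For expected regret, the optimal exponent is of order $2^{-B}$. Thus two agents already beat the $\sqrt T$ barrier that holds without copying, and about $\log\log T$ agents are necessary and sufficient for polylogarithmic expected regret.

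## 1 Introduction

The best hyperparameters for a neural network often change as training proceeds. Population Based Training (PBT, [1]) exploits this by training several agents at once. Weak agents take over the weights of strong ones and try new hyperparameters, so that a schedule is found within one run. Each agent costs a full training run, which makes the population size the central design choice.

Parker-Holder, Nguyen and Roberts [2] introduced PB2 to make small populations effective. They linked final performance to the regret of a time-varying bandit, and bounded that regret. The link assumes that the improvement available at each step is unaffected by earlier choices. Otherwise the guarantee concerns only the greedy schedule [3]. The analysis also makes no use of weight copying. This leaves the motivating question open: *how close can $B$ agents come, in one run, to the final performance of the best schedule?*

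Our main contribution is to answer this question for finitely many configurations and histories of bounded influence.

- **With high probability, the optimal regret exponent is exactly $2/(2B+1)$.** It equals $2/5$ for two agents, and $2/9$ and $2/17$ for the populations of four and eight used in [2]. At $B=1$ the formula gives the known exponent $2/3$ for bandits with switching costs [4, 5].
- **In expectation, the optimal exponent lies between $2^{-B-1}$ and $2^{-B+3}$.** Good average performance therefore needs exponentially fewer agents than reliable performance.

Both rates come from assigning agents to time scales. A slow advantage can be detected only by a long trial, and an agent occupied by a long trial cannot look for fast ones.

## 2 Problem Statement

There are $K\ge2$ hyperparameter configurations and $T$ training steps. Training with a schedule $x_{1:t}\in[K]^t$ produces a checkpoint with performance $F(x_{1:t})$. The function $F$ is unknown and is fixed in advance, together with any training seeds.

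The agents $b=0,\dots,B-1$ start from a common checkpoint. At step $t$, each agent picks a configuration, trains for one step, and receives a score $y_t^b$. The score is the performance of its checkpoint plus an error $\xi_t^b$. Any agent may then overwrite its checkpoint with that of another. No other checkpoints are kept, and one checkpoint is returned after step $T$.

**Assumption (bounded influence).** There are a known integer $\Delta\ge1$ and unknown rewards $f_t(k)\in[0,1]$ such that, for all $s<t$, all $x_{1:s}$ and all $k$,
$$\Big|F(x_{1:s},\underbrace{k,\dots,k}_{t-s})-F(x_{1:s})-\sum_{u=s+1}^t f_u(k)\Big|\le\Delta .$$
The errors $\xi_t^b$ are fixed in advance and satisfy $|\xi^b_t|\le\Delta$.

The rewards may vary arbitrarily with time. Exactly additive rewards, as in [2], make the left side zero. The assumption also allows switching penalties and warm-up effects of any duration, if their total size is bounded. It holds as well when progress per step is a $1$-Lipschitz, $[0,1]$-valued function of a hidden state, if the state space has diameter one and every step contracts it by a factor $1-1/\Delta$.

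Let $\Pi_S$ be the set of schedules with at most $S$ constant pieces. The **regret** compares actual final performances:
$$R_T=\max_{x\in\Pi_S}F(x)-F(\text{returned checkpoint}).$$
Some limit on $S$ is needed. If $K>B$ and one random configuration is rewarded at each step, the regret against all schedules is linear.

For a sequence $g$ and an interval $I$, write $g(I)=\sum_{t\in I}g_t$. Also write $f_I(k)=\sum_{t\in I}f_t(k)$ and $D_t^{k,i}=f_t(k)-f_t(i)$. The positive and negative parts of a number $v$ are $v^+$ and $v^-$.

We use one copying rule, **selection with threshold $\theta\ge3\Delta$**. Let $\bar y_t$ be the best score in a group of agents. Each member with $\bar y_t-y_t^b\ge\theta$ copies a best-scoring member and records the jump $z_t^b=\bar y_t-y_t^b$. The others record $z_t^b=0$.

**Lemma 1.** *Suppose a group runs selection from a common checkpoint of performance $\bar y_0$. Let $F_t^b$ be the performance of agent $b$ after selection at step $t$. Then $z_t^b\le4\theta$. If agent $b$ uses $k$ throughout $I=(s,t]$, then*
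$$|F_t^b-F_s^b-f_I(k)-z^b(I)|\le\tfrac{3\Delta}{\theta}z^b(I)+\Delta,$$
$$|\bar y_t-\bar y_s-f_I(k)-z^b(I)|\le\tfrac{3\Delta}{\theta}z^b(I)+3\theta .$$

So the group keeps pace with every configuration that is being tried, and the jumps measure how far it outpaces each one. All proofs are in the Appendix.

## 3 Multi-Scale Population-Based Bandits

Assume $B\ge2$ and $T>SK\Delta$. For a sufficiently small absolute constant $\delta$, set
$$\lambda=\Big\lceil\big(\tfrac{T}{SK\Delta}\big)^{\frac1{2B+1}}\Big\rceil,\qquad \rho=\lambda^2,\qquad \epsilon=\frac{\delta^2}{B},\qquad \theta=\frac{3\Delta}{\epsilon},\qquad \sigma=6\theta,\qquad h=\frac\sigma\epsilon,$$
$$\beta=2\rho h,\qquad \bar\beta=\frac{2K\beta}{\delta},\qquad M=\frac{B^2\bar\beta\log T}{\delta^2},\qquad \eta=\frac\delta M .$$

### 3.1 Parallel Agents at Separate Time Scales

**Decomposing an advantage.** Training is divided into stages, and time is counted from the start of the current stage. For $b=0,\dots,B-1$, the *level-$b$ blocks* are consecutive intervals of length $\Delta\rho^b$. A block of positive level has $\rho$ children. A stage contains at most $\lambda$ *top* blocks, those of level $B-1$.

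For $a\in\{-1,0,1,2\}$, let $\mathrm{clip}^a$ be the projection onto $[-h-a\sigma,\ h-a\sigma]$. For a sequence $g$, define
$$X^a_J[g]=\begin{cases}g(J)&\text{if $J$ has level }0,\\ \sum_{I\text{ child of }J}Y^a_I[g]&\text{otherwise,}\end{cases}\qquad\qquad Y_J^a[g]=\mathrm{clip}^a\big(X^a_J[g]\big).$$
Let $\psi(v)=v-\mathrm{clip}^2(v)$ and $u_J(k,i)=\psi(X_J^2[D^{k,i}])$. Then $|u_J|\le\beta$, and $u_J=0$ at level $0$. By induction,
$$D^{k,i}(J)=Y_J^2[D^{k,i}]+\sum_{I\subseteq J}u_I(k,i).\tag{1}$$
This splits the advantage of $k$ over $i$ into bounded terms at each level, plus a remainder.

**Assigning the agents.** Agent $0$ runs one configuration $i$, the *leader*, for the whole stage. Agent $b\ge1$ is responsible for the terms at level $b$.

Most stages are *races*, in which selection turns these terms into real gains. A few are *surveys*, in which nobody copies. In a survey, the bias of the short trials does not depend on the leader. This lets us compare the remainders of different leaders.

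Agent $b$ measures its advantage by
$$g_t^b=\begin{cases}(1+\epsilon)z_t^0-(1-\epsilon)z_t^b&\text{in a race,}\\ (y_t^b-y_{t-1}^b)-(y^0_t-y^0_{t-1})&\text{in a survey.}\end{cases}$$
Here every $y_0^b$ denotes the common initial performance, which cancels.

### 3.2 Algorithm and Convergence Guarantees

**Algorithm 1.** Initialize $p$ to the uniform distribution on $[K]$. Repeat the following stage until step $T$, then return the best-scoring checkpoint.

1. **Start.** Draw the leader $i\sim p$. Independently, make the stage a survey with probability $\epsilon$ and a race otherwise. Set $\bar p_k=\frac{p_k}2+\frac1{2K}$.

2. **Select hyperparameters.** At the start of each level-$b$ block $J$, agent $b\ge1$ draws $k_J\sim q_J$ and uses it throughout $J$. Write $\omega_J(k)=\mathbf 1\{k_J=k\}/q_J(k)$. In a survey, $q_J=\bar p$. In a race,
$$q_J=(1-\delta)w_J+\delta\bar p,\qquad w_J(k)\propto p_k\exp\Big(\frac{\delta}{\bar\beta}\sum_I\hat u_I^+\,\omega_I(k)\Big),$$
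where $I$ ranges over the earlier level-$b$ blocks of the stage.

3. **Copy weights.** In a race, all agents run selection with threshold $\theta$. Let $Z$ be the sum of agent $0$'s jumps in the stage. In a survey, $Z=0$.

4. **Record data.** When a block $J$ of level $b\ge1$ is completed, set $\hat u_J=\psi(X_J^1[g^b]+\sigma)$.

5. **End the stage.** A race is *interrupted* as soon as $Z\ge M$. A survey is *interrupted* as soon as $\sum_{J\text{ completed}}\hat u_J^+\ge M/K$. Otherwise the stage ends after $\lambda$ top blocks. Set $\hat u_J=\beta$ for each started but unfinished block of positive level. All agents copy agent $0$.

6. **Update.** After an uninterrupted survey, set
$$L=4\lambda h-\sum_{J\text{ top}}\frac{p_{k_J}}{\bar p_{k_J}}\,Y^1_J[-g^{B-1}]\ \in[0,8\lambda h].$$
Otherwise set $L=0$. Summing over started blocks of positive level, let
$$\hat U_k=\sum_J\hat u_J^+\omega_J(k),\qquad \hat N_k=\min\Big\{M,\sum_J\hat u_J^-\omega_J(k)\Big\},\qquad \hat L_k=\frac{L\,\mathbf 1\{i=k\}}{\epsilon\,(p_k+\frac1{K\lambda})}.$$
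With $\hat G=(1+2\delta)\hat U-\frac12\hat N-\hat L$, update
$$p_k\leftarrow\Big(1-\frac1T\Big)\frac{p_ke^{\eta\hat G_k}}{\langle p,e^{\eta\hat G}\rangle}+\frac1{KT}.\tag{2}$$

Our main result is that this algorithm attains the optimal exponent for every population size. Throughout, $c$ and $C$ are positive absolute constants.

**Theorem 2.** *Let $\alpha=2/(2B+1)$.*

*(a) If $B\ge2$ and $T>SK\Delta$, then with probability at least $1-1/T$, Algorithm 1 satisfies*
$$R_T\le C\,B^4\,(SK\Delta)^{1-\alpha}\,T^{\alpha}\log^2T .$$

*(b) Let $K>B\ge1$ and $T/\Delta\ge(CB^2)^{2B+1}$. If an algorithm guarantees $R_T\le R$ with probability at least $1-1/T$ in every environment, then*
$$R\ge c\,\Delta^{1-\alpha}\,T^\alpha/\log T .$$
*This holds even for $S=1$ and exact scores.*

An algorithm judged in expectation can occasionally leave a time scale unwatched. This changes the dependence on $B$.

**Theorem 3.** *(a) If $B\ge4$ and $T>SK\Delta$, then Algorithm 2 (Appendix A.2) satisfies*
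$$\mathbb E R_T\le C\,SK^{13}\,\Delta\,(T/\Delta)^{2^{3-B}}\log^7T .$$

*(b) If $K>B\ge1$, then even for $S=1$ and exact scores, the worst-case expected regret of every algorithm is at least*
$$\frac{\Delta}{32(B+1)}\Big((T/\Delta)^{1/(2^{B+1}-1)}-2\Big).$$

Suppose $K>B$, and $K$, $S$ and $\Delta$ are at most polylogarithmic in $T$. The theorems then determine the population needed for polylogarithmic regret:

| Guarantee | Agents necessary and sufficient |
|---|---|
| With probability $1-1/T$ | $\Theta(\log T/\log\log T)$ |
| In expectation | $\log_2(\log T/\log\log T)\pm O(1)$ |

**Remark.** These rates require copying. Let $F$ be additive, with independent fair-coin rewards. Without copying, each agent's total is $\mathrm{Binomial}(T,\frac12)$, so the best agent has mean at most $T/2+\sqrt{(T\log B)/2}$. The best configuration has mean at least $T/2+c\sqrt{T\log K}$. The expected regret is therefore $\Omega(\sqrt T)$ whenever $(2B)^C\le K\le T$.

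## 4 Related Work

**Population-based training.** The guarantees for PB2 and its extensions [2, 6, 7] build on time-varying Gaussian process bandits [8], whose rates were recently sharpened [9]. They allow continuous configurations, but their rewards do not depend on the checkpoint, so the bounds are not directly comparable with ours. A large-population limit of PBT is studied in [10]. The greediness of PBT is documented in [3, 11], and [12] counters it empirically by evolving sub-populations at different frequencies. We know of no earlier matching upper and lower bounds on final performance as a function of population size.

**Policy regret.** Our benchmark is the policy regret of Arora, Dekel and Tewari [4], who obtain $T^{2/3}$ for a single learner with bounded memory. The same rate is known for selection among contractive controllers [13]. Dekel, Ding, Koren and Peres [5] proved it optimal under switching costs, and Theorem 2(b) uses their result. Feedback on two arms improves the switching-cost rate to $\sqrt T$ [14]. In these works the learner has one trajectory.

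**Selection among parallel trials.** Cloning successful runs goes back at least to Aldous and Vazirani [15]. The closest precedent for our upper bounds is Bhaskara et al. [16]. They show that keeping the best of a few probed actions gives constant or logarithmic regret, with full information or stochastic rewards. The idea that the gain from selection can pay for the cost of learning is theirs. Their actions have no memory, so the conflict between time scales does not arise.

**Tools.** We use importance-weighted exponential weights [17], fixed share [18] and implicit exploration [19]. Decomposition (1) is in the spirit of multilevel Monte Carlo [20]. Doubly exponential schedules, as in Algorithm 2, also appear in bandits with few switches [21].

## 5 Conclusion

Under bounded influence, a population of $B$ agents has optimal high-probability regret exponent $2/(2B+1)$, and an expected-regret exponent of order $2^{-B}$. Its power comes from copying weights between agents that work at different time scales.

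The expected-regret exponent is determined only within a factor of $16$, and we do not claim that the dependence on $K$ or $S$ is optimal. Our assumption excludes irreversible damage and noise that accumulates separately along each lineage. The lower bounds use weak but long-lasting memory, so faster rates may hold under geometric forgetting. We have not tested the algorithms empirically.

# Appendix

## A Theoretical Results

**Proof of Lemma 1.** After selection, every $F_t^b$ lies in $[\bar y_t-\theta-\Delta,\ \bar y_t+\Delta]$. One training step increases the spread by at most $1+2\Delta$, and scoring adds at most $2\Delta$. Hence $z^b_t\le\theta+7\Delta\le4\theta$.

Agent $b$ copies $n\le z^b(I)/\theta$ times during $I$. Each copy changes its performance by the recorded jump, up to $2\Delta$. Each of the at most $n+1$ training runs between copies changes it by the sum of the rewards, up to $\Delta$. This gives the first inequality. The second follows from $|F_t^b-\bar y_t|\le\theta+\Delta$. ∎

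We also need two standard facts.

**Lemma 4.** *(a) Let $A_1,\dots,A_n\in[0,A_{\max}]$ be adapted, with conditional means $\bar A_j$, and let $a\in(0,1]$. Each of the following holds with probability at least $1-\zeta$:*
$$\sum A_j\le(1+a)\sum\bar A_j+\frac{A_{\max}}a\log\frac1\zeta,\qquad \sum A_j\ge(1-a)\sum\bar A_j-\frac{A_{\max}}a\log\frac1\zeta .$$

*(b) Apply (2) at most $T$ times, starting from the uniform distribution. For any sequence $(k_r)$ with at most $S$ constant pieces,*
$$\sum_r\hat G_{r,k_r}\le\frac1\eta\sum_r\log\langle p_r,e^{\eta\hat G_r}\rangle+\frac{S\log(KT)+2}{\eta}.$$

*Proof.* For (a), use $e^v\le1+v+v^2$ with $v=\pm aA_j/A_{\max}$, and apply Markov's inequality to the resulting exponential supermartingale. For (b), telescope $\log p_{r,k}$ over each piece, using $p_{r,k}\ge1/(KT)$ and $T\log(1-1/T)\ge-2$. ∎

### A.1 Convergence Analysis of Algorithm 1

In this section, the constants in $O(\cdot)$ are absolute and do not depend on $\delta$. We repeatedly use
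$$|\hat u_J|\le\beta,\qquad \beta\,\omega_J(k)\le\bar\beta,\qquad \langle p,\omega_J\rangle\le2/\delta .$$
We also use that $\omega_J(k)$ has mean one given everything before the draw of $k_J$.

**Lemma 5.** *Consider sequences on a block $J$. Call $e$ small if $|e(I)|\le\sigma$ for every interval $I\subseteq J$.*

*(a) If $e(I)\le\sigma$ for every interval $I\subseteq J$, then $e\le e'$ pointwise for some small $e'$.*

*(b) If $g+e\le g'$ pointwise and $e$ is small, then $X_J^{a+1}[g]+e(J)\le X_J^a[g']$. The same holds for $Y$.*

*(c) If $g\le g'$ and $g'\ge0$ pointwise, then $X_J^a[g]\le g'(J)$ and $Y_J^a[g]\le g'(J)$.*

*Proof.* For (a), let $E_t$ be the partial sums of $e$, with $E_0=0$. Take $e'$ to be the increments of $E_t-\min_{s\le t}E_s$, which lies in $[0,\sigma]$.

Parts (b) and (c) follow by induction on the level, since clipping is monotone. For (b), use $\mathrm{clip}^{a+1}(v)+s\le\mathrm{clip}^a(v+s)$ for $s\le\sigma$. For (c), use $\mathrm{clip}^a(v)\le v^+$. ∎

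Put $\kappa=1-3\epsilon$ and define
$$d_J(k,i)=\big(\kappa X_J^0[D^{k,i}]-h-4\sigma\big)^+,\qquad v_J(k,i)=\big(X_J^0[D^{k,i}]-h+4\sigma\big)^+ .$$
Both lie in $[0,\beta]$. Like $u_J$, they are deterministic once the stage's starting time is given.

**Lemma 6.** *Let $i$ be the leader, and let $J$ be a completed block with $k_J=k$.*

*(a) In either kind of stage, $u_J(k,i)\le\hat u_J$.*

*(b) In a survey, $\hat u_J^+\le v_J(k,i)$. In a race, $v_J(k,i)\le2z^0(J)$.*

*(c) In a race, $\hat u_J^+\le d_J(k,i)+28\epsilon z^0(J)$ and $\hat u_J^-\ge d_J(i,k)-28\epsilon z^0(J)$.*

*(d) In a race, $\sum_{J\text{ completed}}\hat u_J^+\le(1+5B\epsilon)Z$.*

*Proof.* Write $D=D^{k,i}$ and $g=g^b$, where $b$ is the level of $J$.

In a survey, $|(g-D)(I)|\le6\Delta$ for all intervals $I\subseteq J$. Lemma 5(b) gives $X^2_J[D]\le X_J^1[g]+\sigma\le X_J^0[D]+2\sigma$. This proves both survey claims.

In a race, apply Lemma 1 to agents $0$ and $b$ and subtract. For all intervals $I\subseteq J$,
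$$(1-\epsilon)z^0(I)-(1+\epsilon)z^b(I)-\sigma\le D(I)\le g(I)+\sigma.\tag{3}$$
The upper bound and Lemma 5(a,b) give $X_J^{a+1}[D]\le X_J^a[g]+\sigma$. Taking $a=1$ proves (a). Since $g\le(1+\epsilon)z^0$, taking $a=-1$ and using Lemma 5(c) proves (b). Lemma 5(c) also shows that
$$\hat u_J^+>0\quad\Longrightarrow\quad z^0(J)\ge h/2\quad\Longrightarrow\quad\sigma\le2\epsilon z^0(J).\tag{4}$$

(c) The lower bound in (3) and Lemma 5(a) give a small $e$ with $g\le\kappa D+5\epsilon z^0+e$ pointwise. We claim that for every block $I\subseteq J$,
$$X_I^1[g]\le\kappa X_I^0[D]+12\epsilon z^0(I)+e(I),\tag{5}$$
and that the same holds with $Y$ in place of $X$.

Inequality (5) holds at level $0$. At higher levels it follows by summing the $Y$ version over the children. It remains to deduce the $Y$ version from (5), for which there are three cases.

- If $X_I^1[g]\le-h-\sigma$, then $Y_I^1[g]=-h-\sigma\le\kappa Y_I^0[D]+e(I)$.
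- If $X_I^1[g]>-h-\sigma$ and $X_I^0[D]\le h$, clipping can only lower the left side of (5) and raise the right side.
- If $X_I^0[D]>h$, the right side of the $Y$ version is at least $\kappa h-\sigma+12\epsilon z^0(I)$. When $z^0(I)\ge h/4$, this is at least $h-\sigma\ge Y_I^1[g]$. Otherwise $Y_I^1[g]\le(1+\epsilon)h/4\le\kappa h-\sigma$.

Hence $X_J^1[g]+\sigma\le\kappa X_J^0[D]+12\epsilon z^0(J)+2\sigma$. Since $X^0_J$ is odd in its argument, $\hat u_J^-\ge d_J(i,k)-12\epsilon z^0(J)$. Also $\hat u_J^+\le d_J(k,i)+8\sigma+12\epsilon z^0(J)$, and (4) completes (c).

(d) For a completed block $J$ of level $b\ge1$, let $s_J=(X_J^1[g^b]-h+\sigma)^+$. At level $0$, let $s_J=0$. We claim that every sequence $g'\le(1+\epsilon)z^0$ satisfies
$$Y_J^1[g']+\sum_{I\subseteq J}s_I\le(1+\epsilon)z^0(J).\tag{6}$$
At level $0$ this is Lemma 5(c). At level $b$, summing (6) over the children gives
$$X_J^1[g'']+\sum_{I\subsetneq J}s_I\le(1+\epsilon)z^0(J)\qquad\text{for each }g''\in\{g',g^b,0\}.$$
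If $s_J>0$, then $Y_J^1[g']+s_J\le X_J^1[g^b]$. If $s_J=0$, then $Y_J^1[g']\le\max\{X_J^1[g'],0\}$. Either way (6) follows.

Take $g'=0$ and sum (6) over the maximal completed blocks, to get $\sum_Js_J\le(1+\epsilon)Z$. By (4), $\hat u_J^+\le s_J+4\epsilon z^0(J)$. Each step lies in fewer than $B$ blocks of positive level, which proves (d). ∎

Part (a) holds trivially for unfinished blocks as well. Part (d) says that the gains found at different time scales add up.

In the next three lemmas we condition on the history before a stage. Write $\bar Z=\mathbb EZ$, and let $\iota$ indicate that the stage is interrupted. The first lemma is the key step: races gain a constant fraction more than the weight update charges.

**Lemma 7.** *In a race, $\max_k\hat U_k\le(1+O(\delta))M$. Moreover,*
$$\mathbb E[\langle p,\hat U\rangle;\ \mathrm{race}]\le\big(\tfrac{63}{64}+O(\delta)\big)\bar Z+\tfrac18\,\mathbb E\langle p,\hat N\rangle .$$

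*Proof.* Within this proof, all expectations are conditional on a race.

*Pathwise bounds.* Let $\hat U^b$ be the level-$b$ part of $\hat U$, and let $\eta_1=\delta/\bar\beta$. Since $\eta_1\hat u_J^+\omega_J\le\delta$ and $w_J\le q_J/(1-\delta)$,
$$\log\langle p,e^{\eta_1\hat U^b}\rangle=\sum_{J\text{ of level }b}\log\langle w_J,e^{\eta_1\hat u_J^+\omega_J}\rangle\le\eta_1\frac{1+\delta}{1-\delta}\sum_{J\text{ of level }b}\hat u_J^+ .$$
The left side is at least $\eta_1\langle p,\hat U^b\rangle$. It is also at least $\eta_1\hat U_k^b-\log(KT)$ for every $k$.

Unfinished blocks contribute at most $B\beta\iota\le\delta Z$ to $\sum_J\hat u_J^+$, and $Z\le M+4\theta$. Summing over $b$ and using Lemma 6(d) gives
$$\langle p,\hat U\rangle\le(1+O(\delta))Z,\qquad \max_k\hat U_k\le(1+O(\delta))M.\tag{7}$$

*Symmetrization.* Consider two independent races from the same history, with leaders $i,i'$ and durations $\tau,\tau'$. Primes refer to the second race. Then $\mathbb E\langle p,\hat U\rangle=\mathbb E\hat U_{i'}$. Let $\pi$ be the probability of interruption.

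On $\{\tau'<\tau\}$, the second race is interrupted. By symmetry, the part of this event where the first is also interrupted has probability at most $\pi^2/2$. By (7), the part where the first is not interrupted contributes to $\mathbb E\hat U_{i'}$ at most
$$(1+O(\delta))\min\big\{M\pi(1-\pi),\ \mathbb E[Z;\iota=0]\big\}.$$
Bounding the minimum by the average, we obtain
$$\mathbb E[\hat U_{i'};\tau'<\tau]\le\big(\tfrac12+O(\delta)\big)\big(M\pi+\mathbb E[Z;\iota=0]\big)\le\big(\tfrac12+O(\delta)\big)\mathbb EZ.\tag{8}$$

For the event $\{\tau\le\tau'\}$, define
$$A=\sum_{J\text{ started in race 2}}d_J(i',i),\qquad E_k=\sum_{J\text{ completed}}28\epsilon z^0(J)\,\omega_J(k)+\sum_{J\text{ unfinished}}\beta\,\omega_J(k).$$
We have $\langle p,E\rangle\le\frac2\delta(28\epsilon BZ+B\beta\iota)=O(\delta)Z$. On this event, Lemma 6(c) and (7) give
$$\hat U_{i'}\le\min\Big\{2M,\sum_{J\text{ started in both}}d_J(i',i)\,\omega_J(i')\Big\}+E_{i'} .$$
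Given $i$ and the second race, the sum has mean at most $A$. By Jensen's inequality,
$$\mathbb E[\hat U_{i'};\tau\le\tau']\le\mathbb E\min\{2M,A\}+O(\delta)\,\mathbb EZ.\tag{9}$$

Now consider the second race, which is independent of $i$. Call a started block *early* if, when it starts, the sum of $(\hat u'_I)^-\omega'_I(i)$ over completed blocks is below $M$. If some started block is not early, then $\hat N_i'=M$. Therefore
$$\min\{2M,A\}\le\sum_{J\text{ early}}d_J(i',i)+2\hat N_i' .$$
Being early is determined before $k'_J$ is drawn, so inserting the factors $\omega'_J(i)$ does not change the mean of this sum. By Lemma 6(c),
$$\sum_{J\text{ early}}d_J(i',i)\,\omega_J'(i)\le\sum_{J\text{ early}}(\hat u_J')^-\omega_J'(i)+E_i'\le2\hat N_i'+E_i' .$$
The last step holds because the middle sum is at most the sum over all blocks, and also at most $M+B\bar\beta\le2M$. Hence $\mathbb E\min\{2M,A\}\le4\,\mathbb E\langle p,\hat N\rangle+O(\delta)\,\mathbb EZ$.

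Together with (8) and (9), this gives
$$\mathbb E\langle p,\hat U\rangle\le\big(\tfrac12+O(\delta)\big)\mathbb EZ+4\,\mathbb E\langle p,\hat N\rangle .$$
Average this with the first bound of (7), using weights $\frac1{32}$ and $\frac{31}{32}$. Multiplying by the probability of a race proves the lemma. ∎

**Lemma 8.** *In a survey, $\max_k\hat U_k\le3M$. Moreover, each of*
$$\mathbb E[\langle p,\hat U\rangle;\ \mathrm{survey}],\qquad B\beta\,\mathbb P(\iota=1\mid\mathrm{survey}),\qquad B\beta\,\mathbb E\iota$$
*is $O(\delta)\bar Z$.*

*Proof.* In a survey, the started blocks satisfy $\sum_J\hat u_J^+\le M/K+B\beta\le M$. Since $\omega_J\le2K$, the first claim follows.

Let $H=\sum_{J\text{ completed}}\hat u_J^+$. Let $V_i=\sum_J\sum_k\bar p_kv_J(k,i)$, summed over all blocks of positive level in a full-length stage. By Lemma 6(b),
$$\mathbb E[H\mid i,\mathrm{survey}]\le\min\{V_i,M\}.$$

In a race with leader $i$, Lemma 6(b) gives $\sum_{J\text{ started}}v_J(k_J,i)\le2BZ+B\beta\iota\le3BZ$. Since $q_J\ge\delta\bar p$, the left side has mean at least $\delta V_i\,\mathbb P(\iota=0\mid i,\mathrm{race})$. Also $Z\ge M\iota$. Thus
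$$\min\{V_i,M\}\le(3B/\delta+1)\,\mathbb E[Z\mid i,\mathrm{race}],$$
and so $\mathbb E[H\mid\mathrm{survey}]\le5B\bar Z/\delta$.

By Markov's inequality, $B\beta\,\mathbb P(\iota=1\mid\mathrm{survey})\le5B^2K\beta\bar Z/(\delta M)=O(\delta)\bar Z$. In a race, $B\beta\iota\le\delta Z$. Finally, a survey has probability $\delta^2/B$ and satisfies $\langle p,\hat U\rangle\le2(H+B\beta\iota)$. ∎

It remains to handle the remainder in (1). Let $Q(k,i)=\sum_JY_J^2[D^{k,i}]$, summed over all $\lambda$ top blocks, so that $|Q|\le2\lambda h$. Let $\bar L_k=\mathbb E[L\mid i=k,\mathrm{survey}]$.

**Lemma 9.** *For every $k$,*
$$\sum_ip_iQ(k,i)\le\langle p,\bar L\rangle-\bar L_k+6\Delta+O(\delta)\bar Z .$$

*Proof.* Imagine a survey with leader $i$ that ignores interruption. Put $a_J=p_{k_J}/\bar p_{k_J}$ and $W=\sum_{J\text{ top}}a_JY_J^1[-g^{B-1}]$. Let $e^0$ and $e$ be the score increments of agents $0$ and $B-1$, minus the rewards of the configurations they use.

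On a top block $J$ we have $-g^{B-1}=D^{i,k_J}+e^0-e$, and $e^0-e$ is small. By Lemma 5(b),
$$Y_J^2[D^{i,k_J}]\le Y_J^1[-g^{B-1}]-e^0(J)+e(J)\le Y_J^0[D^{i,k_J}].$$
Multiply by $a_J$, sum over $J$, and take expectations given $i$.

Agent $0$ makes one unbroken run, so $e^0$ is deterministic given $i$, and $|\mathbb E\sum_Ja_Je^0(J)|=|\sum_Je^0(J)|\le3\Delta$. Agent $B-1$ never copies, and its draws are independent of $i$. So $\mu=\mathbb E\sum_Ja_Je(J)$ does not depend on $i$.

Since $Y_J^0[D^{i,k}]$ is antisymmetric in $(i,k)$, we obtain
$$\sum_jp_jQ(k,j)\le\mathbb E[W\mid i=k]+\mu+3\Delta,\qquad \mathbb EW+\mu\le3\Delta .$$
Combine these to eliminate $\mu$. The actual survey satisfies $0\le(4\lambda h-W)-L\le8\lambda h\iota\le B\beta\iota$, so Lemma 8 finishes the proof. ∎

**Proof of Theorem 2(a).** For the analysis, let the last stage run to its end. After step $T$, freeze $F$ and set all rewards and score errors to zero. The assumption still holds, and the best performance in the population does not increase.

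Fix an optimal $x^*\in\Pi_S$ and extend it by its last value. Index the stages by $r$. Let $k_r$ be the value of $x^*$ at the first step of stage $r$, and let $D_r=\sum_{t\in\text{stage }r}(f_t(x_t^*)-f_t(i_r))$.

We use nine concentration inequalities, each with failure probability $1/(9T)$. Let $\mathcal E$ denote any quantity that is at most
$$O(\delta)\sum_r\bar Z_r+O(SM\log T/\delta).$$
Lemmas 4(a) and 8 give $B\beta\sum_r\iota_r=\mathcal E$. An uninterrupted stage lasts $\Delta\lambda^{2B-1}$ steps, so there are at most $SK\rho$ of them. A cost of $O(h)$ per stage is therefore also absorbed in $\mathcal E$.

*Step 1: performance.* By Lemma 1, in each stage the common checkpoint improves by at least the leader's total reward plus $(1-\epsilon)Z_r-\Delta$. Also $F(x^*)-F(\emptyset)\le\sum_tf_t(x_t^*)+S\Delta$, and returning the best-scoring checkpoint loses at most $2\Delta$. Applying Lemma 4(a) to $Z_r$ with $a=\delta$ gives
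$$R_T\le\sum_rD_r-\sum_r\bar Z_r+\mathcal E.\tag{10}$$

*Step 2: the block terms.* Suppose $x^*$ switches $s_r$ times inside stage $r$. Let $\mathcal J_r$ be the set of started blocks of positive level on which $x^*$ is constant, and call that value $x_J^*$. Then
$$D_r\le Q_r(k_r,i_r)+\sum_{J\in\mathcal J_r}u_J(x_J^*,i_r)+O(B\beta)(s_r+\iota_r).$$
If $s_r=\iota_r=0$, this is (1). Otherwise, split each constant piece into maximal blocks and fewer than $2\Delta$ leftover steps. There are at most $2\rho$ such blocks per level. Apply (1) to each, using $Y^2\le h$. Adding $Q_r$ and the unfinished blocks changes the bound by $O(B\beta)$.

Membership in $\mathcal J_r$ is determined before $k_J$ is drawn. Order the blocks by the time of their draws. Apply Lemma 4(a) to $u_J^+(x_J^*,i_r)\,\omega_J(x_J^*)$ with $a=\delta$, and to $u_J^-(x_J^*,i_r)\,\omega_J(x_J^*)$ with $a=1$. With Lemma 6(a), this gives
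$$\sum_r\sum_{J\in\mathcal J_r}u_J(x_J^*,i_r)\le\sum_r\sum_{J\in\mathcal J_r}\big((1+2\delta)\hat u_J^+-\tfrac12\hat u_J^-\big)\,\omega_J(x_J^*)+\mathcal E .$$
If $s_r=0$, the inner sum on the right is at most $(1+2\delta)\hat U_{r,k_r}-\frac12\hat N_{r,k_r}$. If $s_r\ge1$, it exceeds this by at most $O(s_rM)$, because $\hat U\le3M$ and $\hat N\le M$. Hence
$$\sum_rD_r\le\sum_r\big(Q_r(k_r,i_r)+\hat L_{r,k_r}+\hat G_{r,k_r}\big)+\mathcal E.\tag{11}$$

*Step 3: the remainders.* The parameters satisfy $8K\rho h/\epsilon\le M$. Hence $\hat L_k\le M$ and $L/M\le\epsilon/(K\lambda)$. With $v=L\mathbf 1\{i=k\}/(M\epsilon p_k)$, it follows that
$$\hat L_k/M\le\frac v{1+v}\le\log(1+v).$$
Thus $\mathbb Ee^{\hat L_k/M}\le e^{\bar L_k/M}$, and Markov's inequality gives $\sum_r\hat L_{r,k_r}\le\sum_r\bar L_{r,k_r}+\mathcal E$.

Let $\Lambda=\langle p,\hat L-3\eta\hat L^2\rangle\in[0,8\lambda h/\epsilon]$. Direct calculation gives
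$$\langle p,\bar L\rangle-8h\le\mathbb E\langle p,\hat L\rangle\le8\lambda h,\qquad \mathbb E\langle p,\hat L^2\rangle\le K(8\lambda h)^2/\epsilon\le8hM .$$
So $\langle p,\bar L\rangle\le\mathbb E\Lambda+O(h)$.

Apply Lemma 4(a) with $a=1/\lambda$ to $\Lambda_r$ and to $Q_r(k_r,i_r)+2\lambda h$. Each application costs $O(h)$ per stage, plus $O(M\log T)$. By Lemma 9,
$$\sum_r\big(Q_r(k_r,i_r)+\hat L_{r,k_r}\big)\le\sum_r\Lambda_r+\mathcal E.\tag{12}$$

*Step 4: the weights.* Since $|\eta\hat G_k|\le1$,
$$\tfrac1\eta\log\langle p,e^{\eta\hat G}\rangle\le\langle p,\hat G+\eta\hat G^2\rangle\le(1+O(\delta))\langle p,\hat U\rangle-\tfrac14\langle p,\hat N\rangle-\Lambda .$$
Use Lemma 4(b). Then apply Lemma 4(a) with $a=\delta$ to $\langle p_r,\hat U_r\rangle$ and to $\langle p_r,\hat N_r\rangle$. By Lemmas 7 and 8,
$$\sum_r\big(\hat G_{r,k_r}+\Lambda_r\big)\le\tfrac{63}{64}\sum_r\bar Z_r+\mathcal E.\tag{13}$$

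Combining (10)–(13),
$$R_T\le\big(O(\delta)-\tfrac1{64}\big)\sum_r\bar Z_r+O(SM\log T/\delta).$$
Fix $\delta$ so that the first term is nonpositive. Then $M\le CB^4K\Delta\rho\log T$ and $\rho\le4(T/(SK\Delta))^\alpha$, which proves the bound. ∎

### A.2 Convergence in Expectation

Here three agents, the *reference* and two *players*, are joined by $m=B-3$ *scouts*. We redefine the parameters. For a large absolute constant $C_0$ and for $0\le d\le m$, set
$$\ell=\lceil\log_2T\rceil+1,\qquad \gamma=(T/\Delta)^{2^{-m}},\qquad h=C_0K^3\Delta,\qquad A=C_0K^5\ell^4,$$
$$\phi_d=\frac1{A\gamma^{2^d}},\qquad n_d=\Big\lceil\frac{2K^2\ell^2}{\phi_d}\Big\rceil,\qquad M=4h(n_0+\ell),\qquad \eta=\frac1{8K^3M}.$$
Training is divided into rounds. Blocks are now the dyadic intervals of lengths $1,2,\dots,2^{\ell-1}$, counted from the start of the round.

**Algorithm 2.** Initialize $p$ to the uniform distribution. Repeat the following round until step $T$, then return the common checkpoint.

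1. **Select hyperparameters.** Let $i$ maximize $p_i$. Draw $k\ne i$ from a distribution $q$ with $q_j\ge(1+\frac1{2K})p_j+\frac1{2K^2}$ for all $j\ne i$. Such a $q$ exists because $p_i\ge1/K$. The reference and the first player use $i$, and the second player uses $k$.

2. **Copy weights.** The two players run selection with threshold $3\Delta$. Nobody else copies during the round.

3. **Sample blocks.** The *depth* of a block is the number of its sampled strict ancestors. Working from long blocks to short ones, sample each block of depth $d<m$ with probability $\phi_d$. If it is sampled, scout $d+1$ uses an independent uniform configuration throughout it. Sampled blocks of equal depth are disjoint, so this is feasible. Idle scouts use $i$.

4. **End the round.** An *alarm* rings when a scout completes a block with a score increment at least $h$ above the reference's. The round ends at the first alarm or at step $T$. Let $\tau$ be its duration. All agents then copy the better-scoring player.

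5. **Update.** Let $G=\min\{M,\ \bar y_\tau-y_\tau^{\mathrm{ref}}+11\Delta\}$, where $\bar y_\tau$ is the better player's score. Apply (2) with $\hat G_j=G\,\mathbf 1\{j=k\}/q_k$.

Condition on the history before a round, and regard all of its sampling decisions as drawn in advance. For a block $I$ ending by step $T$, call the pair $(I,j)$ *strong* if $D^{j,i}(I)\ge2h$, and *visible* if $D^{j,i}(I)\ge h/2$. Call it *tried* if $I$ is sampled with configuration $j$.

Observed differences have error at most $6\Delta$. So completing a tried strong pair rings the alarm, and only a tried visible pair can ring it.

Let $N$ be the number of strong pairs inside the round. Define
$$V_j=\max_{\mathcal I}\sum_{I\in\mathcal I}\big(D^{j,i}(I)-18\Delta\big),\qquad V=\max_jV_j,$$
where $\mathcal I$ ranges over families of disjoint intervals in the round, including the empty family.

**Lemma 10.** *If $C_0$ is large enough, then*
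$$2h\,\mathbb E(N-2n_0)^++32\Delta\,\mathbb P(\mathrm{alarm})\le\frac{\mathbb E\min\{M,V\}}{10K^3}.$$

*Proof.* By a union bound over its first $d$ sampled ancestors, a given block has depth at least $d$ with probability at most
$$\pi_d=\prod_{j<d}\ell\phi_j=(\ell/A)^d\,\gamma^{1-2^d}.$$

Fix $d<m$, and order the strong pairs by their end times. At most $K\ell\le n_d$ pairs end at any one step. So if $N>2n_d$, the first $n_d$ strong pairs all end before $\tau$, and none of them is tried.

Among these $n_d$ pairs, a fixed set of at least $n_d/(K\ell)$ share a length and a configuration. By Markov's inequality, at least half of that set have depth at most $d$, except with probability $2\pi_{d+1}$. Given the decisions for longer blocks, such pairs are tried independently, each with probability at least $\phi_d/K$. Therefore
$$\mathbb P(N>2n_d)\le2\pi_{d+1}+e^{-\ell}.$$
Always $N\le K\ell T/\Delta\le n_m$. Also $n_d\pi_d\le3K^2\ell^2A\gamma(\ell/A)^d$. Integrating the tail,
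$$\mathbb E(N-2n_0)^+\le4\sum_{d=1}^mn_d\pi_d+K\ell Te^{-\ell}\le25K^2\ell^3\gamma.\tag{14}$$

Suppose the left side of (14) is nonzero. Then there are at least $n^*=\lfloor K/(2\phi_0)\rfloor$ visible pairs. Each is tried with probability at most $\phi_0/K$. So with probability at least $1/2$, none of the first $n^*$ in order of end time is tried, and the round contains them all.

At least $n^*/(K\ell)$ of these share a length and a configuration, and each contributes at least $h/4$ to the corresponding $V_j$. Thus
$$\mathbb E\min\{M,V\}\ge\frac{hA\gamma}{32\ell}.$$
By (14) and the choice of $A$, the first term in the lemma is at most half of the right side.

An alarm implies $V\ge h/4$. By the choice of $h$, the second term is at most the other half. ∎

**Proof of Theorem 3(a).** By Lemma 1 with $\theta=3\Delta$, on any interval $I$ the better player's score rises by at least $\max\{f_I(i),f_I(k)\}-9\Delta$. Apply this to an optimal family for $V_k$ and to the gaps it leaves. Over the round, that score rises by at least $f_{(0,\tau]}(i)+V_k-9\Delta$.

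The reference's score rises by $f_{(0,\tau]}(i)$, up to $2\Delta$. Hence $G\ge\min\{M,V_k\}$, and the common checkpoint improves by at least $f_{(0,\tau]}(i)+G-14\Delta$.

The duration $\tau$ depends only on the scouts and the reference. So the vector $(V_j)$ is independent of $k$. Since $V_i=0$, we get
$$\mathbb E\hat G_j\ge\mathbb E\min\{M,V_j\}\ \text{ for all }j,\qquad \mathbb EG\ge\frac{\mathbb E\min\{M,V\}}{2K^2}.\tag{15}$$

Any interval is a disjoint union of at most $2\ell$ blocks. Fix $j$ and repeatedly halve the blocks that are strong for $j$, noting that single steps are never strong. This shows that $D^{j,i}(I)\le2h(N_{I,j}+2\ell)$, where $N_{I,j}$ counts the blocks inside $I$ that are strong for $j$.

Suppose an optimal $x^*$ starts the round at $k^*$ and switches $s$ times inside it. Apply the last bound to each constant piece. When $s=0$, also use $D^{k^*,i}((0,\tau])\le V_{k^*}+18\Delta$. In both cases,
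$$\sum_{t\le\tau}\big(f_t(x_t^*)-f_t(i)\big)\le\min\{M,V_{k^*}\}+18\Delta+2h(N-2n_0)^++2sM.\tag{16}$$

Since $\eta\hat G_k\le1/(4K)$,
$$\tfrac1\eta\log\langle p,e^{\eta\hat G}\rangle\le\Big(1+\frac1{4K}\Big)\frac{p_k}{q_k}\,G\le\Big(1-\frac1{5K}\Big)G .$$
Sum over rounds, using (15), (16) and Lemma 4(b). Every round but the last ends with an alarm, so
$$\mathbb ER_T\le\mathbb E\sum_r\Big(2h(N_r-2n_0)^++32\Delta\,\mathbf 1\{\mathrm{alarm}_r\}-\frac{G_r}{5K}\Big)+O\Big(\frac{S\log T}\eta\Big).$$
By (15) and Lemma 10, each summand has nonpositive conditional mean. Finally, $1/\eta=O(K^{13}\ell^6\Delta\gamma)$. ∎

### A.3 Lower Bounds

Scores are exact in this section. Let $\Delta'=\Delta/8$.

A *payment* consists of an interval of length at least $\Delta$, a configuration $k$, and an amount in $[0,\Delta']$. A schedule collects it at the interval's last step if it has used $k$ throughout the interval. We let $F$ be the total amount collected.

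In our constructions, each step lies in at most four payment intervals per configuration. Define $f_t(k)\in[0,1]$ by spreading each payment for $k$ evenly over its interval. For a constant continuation on $(s,t]$, a discrepancy arises only from payments that straddle $s$ or $t$. There are at most eight of these, so the bounded influence assumption holds.

For an interval $I$, let $H(I)$ be the set of configurations $k$ such that some checkpoint scored at the last step of $I$ has used $k$ throughout $I$. Every checkpoint has a scored ancestor at each earlier step. Hence
$$|H(I)|\le B,\qquad H(I)\subseteq H(I')\ \text{ whenever }I'\subseteq I.\tag{17}$$

Given a tree of blocks, the *burst* $(J,k)$ adds a payment of $\Delta'$ for configuration $k$ on each child of $J$. A run in the original environment *misses* the burst if $k\notin H(I)$ for every child $I$ of $J$. In that case the algorithm, with the same random choices, behaves identically when the burst is added and collects none of it.

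**Lemma 11.** *If a run misses none of the bursts $(J,1),\dots,(J,B+1)$, then some child $I$ of $J$ has $|H(I)|\ge|H(J)|+1$.*

*Proof.* By (17), some $k\le B+1$ lies outside $H(J)$. Some child $I$ has $k\in H(I)$, and $H(I)$ also contains $H(J)$. ∎

We use the following result of Dekel, Ding, Koren and Peres [5, Theorem 2 and Figure 1, with two arms].

> For $n\ge6$ there is a random sequence of losses $l_1,\dots,l_n:\{1,2\}\to[0,1]$ with $|l_j(1)-l_j(2)|\le\frac12n^{-1/3}$ for all $j$, against which every bandit player has expected regret at least $n^{2/3}/(100\log_2n)$. The regret includes a unit cost for the first action and for each switch.

They state it for deterministic players, and averaging extends it to randomized ones.

**Proof of Theorem 2(b).** Let $m=\lfloor(T/\Delta)^{1/(2B+1)}\rfloor$ and $n=m^3$. Divide the first $\Delta m^{2B+1}$ steps into nested blocks of length $\Delta m^{2b}$, for levels $b=0,\dots,B-1$. Call the $n$ top blocks *periods*. We may assume $R<\Delta'm^2/2$, since otherwise we are done.

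Fix a realization of the losses above, and extend them to $[K]$ by $l_j(k)=l_j(\min\{k,2\})$. The base environment has two kinds of payment for each $k$:

- $\Delta'(1-l_j(k))$ on period $j$;
- $\Delta'$ on each union of two consecutive periods.

*No burst can be missed.* Every constant schedule comes within $\Delta'm^2/2$ of the largest possible base total. A burst is worth $\Delta'm^2$. Missing it therefore causes regret above $R$ in the environment that contains it. So the base run misses any fixed burst with probability at most $1/T$.

There are at most $2T/m^2$ blocks of positive level. Hence, except with probability $(2B+3)/m^2$, the base run has regret at most $R$ and misses no burst with $k\le B+1$. Call this the good event.

On the good event, every period $J$ has $|H(J)|\le1$. Otherwise, $B-1$ applications of Lemma 11 would give a block $I$ with $|H(I)|\ge B+1$, contradicting (17).

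*The population then acts as one bandit player.* A player can simulate the base run as follows. The set $H$ of period $j$ is known just before the scores of its last step are needed. If $H=\{k\}$, the player plays $a_j=\min\{k,2\}$, and the observed loss determines all the scores. If $H$ is empty, it repeats its previous action, or plays $1$ in the first period. If $|H|\ge2$, it abandons the simulation and plays arbitrarily from then on.

On the good event, the returned checkpoint has collected at most
$$\Delta'\sum_j\big(1-l_j(a_j)\big)+\Delta'\,\#\{j\ge2:a_j=a_{j-1}\}.$$
Comparing with the best constant schedule, the player's regret, including switching costs, is at most $R/\Delta'+1$. Off the good event it is at most $2n$. Averaging over the losses,
$$\frac{m^2}{300\log_2m}\le\frac R{\Delta'}+1+2(2B+3)m .$$
For $m\ge CB^2$ with $C$ large, this gives $R\ge c\Delta m^2/\log m$, as required. ∎

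**Proof of Theorem 3(b).** Let $R\ge0$ be the worst-case expected regret. Set
$$w=\lfloor2(B+1)R/\Delta'\rfloor+1,\qquad \pi_d=(2w)^{1-2^d},\qquad \rho_d=w/\pi_d\le(2w)^{2^d}.$$
Suppose that $T\ge\Delta(2w)^{2^{B+1}-1}$. Then the horizon contains a tree of blocks with generations $0,\dots,B+1$, in which a block of generation $d\le B$ has $\rho_d$ children and each leaf has length $\Delta$.

Take the base environment $F=0$. With a single burst added, the regret is always nonnegative. So a burst on a block of generation $d$ is missed with probability at most
$$\frac R{\rho_d\Delta'}\le\frac{\pi_d}{2(B+1)}.$$

Follow a uniformly random path $J_0\supset J_1\supset\cdots$ down the tree, independently of the base run. We claim that $\mathbb P(|H(J_d)|\ge d)\ge\pi_d$. This holds for $d=0$.

If it holds for $d$, then with probability at least $\pi_d/2$ we have $|H(J_d)|\ge d$ and the hypothesis of Lemma 11 holds for $J_d$. The path then picks a suitable child with probability at least $1/\rho_d$. Since $\pi_d/(2\rho_d)=\pi_{d+1}$, the claim follows.

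At $d=B+1$ the claim contradicts (17). Therefore $2w>(T/\Delta)^{1/(2^{B+1}-1)}$. Substituting $w\le1+16(B+1)R/\Delta$ proves the bound. ∎
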